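\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cJ}{{\cal J}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Sharp Conditions for Sparse Phase Retrieval\\ from the Discrete Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generic matrix determines every $k$-sparse signal from $2k$ phaseless measurements in the real case, and from $4k-2$ in the complex case. We show that the same numbers are attained by rows of the discrete Fourier transform (DFT) of any prime length $n$ that is large in terms of $k$. For all but an $O_k(1/n)$ fraction of the choices of frequencies, $2k$ Fourier magnitudes determine all $n$ Fourier magnitudes of every real $k$-sparse signal, and $4k-2$ do so for every complex one. Nothing is assumed about the support or the amplitudes. Earlier guarantees of this kind used on the order of $k^2$ frequencies. For $k\geq3$ both numbers are exact: with one frequency fewer, the fraction of successful choices is $O_k(1/n)$. If the $4k-2$ samples are divided among four masks, every complex $k$-sparse signal is determined up to global phase.
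\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\HH$ stand for $\R$ or $\C$, and let $\bx\in\HH^n$ be $k$-sparse, meaning that the number $\|\bx\|_0$ of its non-zero entries is at most $k$. Sparse phase retrieval asks for $\bx$ given the entrywise magnitudes
\begin{equation}\label{model}
{\bf y}=|{\bf Ax}|,\qquad {\bf A}\in\C^{m\times n}.
\end{equation}
In crystallography and diffraction imaging, the rows of ${\bf A}$ are rows of a Fourier matrix \cite{Millane}, possibly multiplied by a few masks \cite{CLS}.

Without sparsity, a generic matrix over $\HH$ gives uniqueness up to global phase with $2n-1$ rows in the real case \cite{Balan} and $4n-4$ rows in the complex case \cite{Conca}. For $k$-sparse signals, Li and Voroninski obtained $4k-1$ and $8k-2$ \cite{LV}. Ak\c{c}akaya and Tarokh \cite{AT}, and independently Wang and Xu \cite{WX}, lowered these numbers to $2k$ and $4k-2$. Their theorems discard a null set of matrices, and so give no information about the finitely many row submatrices of the DFT. Dimension counting also applies to frequencies drawn from a continuum (compare \cite{Amir}), but the discarded set then depends on $n$ and could contain every tuple of DFT frequencies.

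When phases are available, nothing is lost by using the DFT: for prime $n$, any $2k$ of its rows determine every $k$-sparse signal \cite{CRT,Tao}. Without phases, the standard approach applies this linear theory to the autocorrelation, which has up to $k^2-k+1$ non-zero entries. In this way Ohlsson and Eldar obtained a guarantee with $2(k^2-k+1)$ Fourier magnitudes \cite{OE}, and the Prony-based method of Beinert and Plonka also uses a quadratic number \cite{BP}. Uniqueness from the complete Fourier magnitude has been studied for collision-free or typical signals \cite{Ranieri,JOH}. Counts linear in $k$ are known for specially designed products of Vandermonde matrices supplemented by a random row \cite{Kap}.

In this note we prove that the counts $2k$ and $4k-2$ of \cite{AT,WX} hold for the DFT of large prime length, for all $k$-sparse signals at once. We also prove that they are the exact thresholds for $k\geq3$. The obstacle is that there are about $n^{2k}$ pairs of supports, and a union bound over them only gives about $6k$ frequencies. We remove this loss using the arithmetic of roots of unity. Section \ref{sec:results} contains the statements, Section \ref{sec:proof} the proofs, and Section \ref{sec:conc} the limitations and open questions.

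\section{Problem Statement and Main Results}\label{sec:results}

Throughout, $n$ is prime, $\omega=\exp(2\pi{\rm i}/n)$, and signals are indexed by $\Z_n$. We write
$$\hat\bx(s)=\sum_{j\in\Z_n}x_j\omega^{js},\qquad s\in\Z_n .$$
Frequencies $s_1,\dots,s_m\in\Z_n$ define the matrix ${\bf A}=(\omega^{js_l})_{l,j}$ and the reconstruction problem
\begin{equation}\label{ell0}
\min_{\bz\in\HH^n}\|\bz\|_0\quad\textrm{subject to}\quad |{\bf Az}|={\bf y}.
\end{equation}
Even the complete magnitude $|\hat\bx|$ leaves ambiguities, such as shifts and conjugate reflections. The most one can ask of $m$ frequencies is that they add no further ambiguity.

\textbf{Definition.} The frequencies $s_1,\dots,s_m$ are \emph{$k$-determining over $\HH$} if any two $k$-sparse $\bx,\bz\in\HH^n$ with $|\hat\bx(s_l)|=|\hat\bz(s_l)|$ for all $l$ satisfy $|\hat\bx(s)|=|\hat\bz(s)|$ for all $s\in\Z_n$.

For such frequencies and every $k$-sparse $\bx$, problem (\ref{ell0}) has exactly the solutions it would have with all $n$ rows of the DFT.

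\textbf{Definition.} A statement holds for \emph{generic frequencies} if there is a non-zero polynomial $P\in\Z[S_1,\dots,S_m]$, depending only on $k$ and $m$, such that the statement holds for every prime $n$ and all frequencies with $P(s_1,\dots,s_m)\not\equiv0\pmod n$.

The essential point is that $P$ does not depend on $n$. The condition may be empty for small primes. By the Schwartz--Zippel lemma, independent uniform frequencies satisfy it with probability $1-O_{k,m}(1/n)$. Moreover, one fixed tuple of integers with $P\neq0$ satisfies it for all but finitely many primes.

\begin{thm}\label{thm:real}
If $m\geq2k$, then generic frequencies are $k$-determining over $\R$.
\end{thm}

\begin{thm}\label{thm:complex}
If $m\geq4k-2$, then generic frequencies are $k$-determining over $\C$.
\end{thm}

Masks remove the remaining ambiguities without any additional samples. A \emph{mask} is a vector ${\bf d}$ of $n$ positive rational numbers. Two masks ${\bf d},{\bf d}'$ are \emph{separated} if their ratios $r_j=d'_j/d_j$ give different products $r_ir_j$ for different unordered pairs $\{i,j\}$, where $i=j$ is allowed. For example, if the $p_j$ are distinct primes, the four masks $(p_j^\lambda)_j$ with $\lambda=0,1,2,3$ are pairwise separated. The condition excludes only a proper algebraic set, so separated masks also exist arbitrarily close to the all-ones vector.

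\begin{thm}\label{thm:mask}
Let $m\geq4k-2$ and ${\bf A}=(d^{(l)}_j\omega^{js_l})_{l,j}$, where any two of the masks ${\bf d}^{(1)},\dots,{\bf d}^{(m)}$ are equal or separated. Suppose that for each mask, at least $3k-2$ rows use a different mask. Then for generic frequencies, $|{\bf Ax}|$ determines every $k$-sparse $\bx\in\C^n$ among all $k$-sparse signals, up to global phase. The polynomial $P$ does not depend on the masks.
\end{thm}

For $m=4k-2$, the hypothesis says that no mask is used more than $k$ times, so four masks suffice. Both the count and the conclusion are then those of the complex theorem in \cite{AT,WX}. Signals of arbitrary length are covered by padding with zeros to a large prime length.

The counts in Theorems \ref{thm:real} and \ref{thm:complex} cannot be lowered.

\begin{thm}\label{thm:converse}
Let $k\geq3$.
\begin{enumerate}
\item[(a)] Generic frequencies are not $k$-determining over $\R$ if $m\leq2k-1$, and are not $k$-determining over $\C$ if $m\leq4k-3$.
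\item[(b)] If $n>2^{2k+1}$ and $m\leq4k-4$, then no frequencies are $k$-determining over $\C$.
\end{enumerate}
\end{thm}

\begin{coro}
Fix $k\geq3$ and $m$, and draw the frequencies independently and uniformly. As $n\to\infty$ through primes, the probability that they are $k$-determining over $\C$ tends to $1$ if $m\geq4k-2$, and to $0$ otherwise. Over $\R$, the same holds with $2k$ in place of $4k-2$.
\end{coro}

Our proofs of Theorems \ref{thm:real}--\ref{thm:mask} do not say how large $n$ must be. The following elementary complement has a larger constant but an explicit range.

\begin{thm}\label{thm:effective}
Let $n\geq2k$. The probability that $m$ independent uniform frequencies are not $k$-determining over $\C$ is at most
$$({\rm e}n/k)^{6k}\,(2k^2/n)^m.$$
In particular, it is at most $(k/({\rm e}n))^k$ if $n\geq11k^3$ and $m\geq14k$.
\end{thm}

\section{Proof of Main Results}\label{sec:proof}

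We prove Theorems \ref{thm:real}--\ref{thm:mask} by passing to a limit of counterexamples, and then bounding the transcendence degree of the amplitudes from below and from above. Both bounds involve an integer $h$ that measures how the support interacts with the frequencies, and $h$ cancels when they are compared.

Several ingredients come from earlier work. The use of short linear relations among roots of unity goes back to Mann \cite{Mann}. Limits of prime fields with an additive character are studied in \cite{Hrushovski}. The comparison of transcendence degree with linear dimension under transcendental multipliers is in the spirit of \cite{BKW}. No theorem from these three papers is needed below.

\subsection{Notation}

For a $\Q$-vector space $G$ and a field $K$, the group algebra $K[G]$ consists of the finite sums $f=\sum_jc_j[j]$, with $[i][j]=[i+j]$. For a finite non-empty set ${\cal A}\subset G$, let $\langle{\cal A}\rangle$ be the $\Q$-span of the differences of its elements. Its dimension is at most $|{\cal A}|-1$.

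Finitely many elements of $K[G]$ always lie in a ring of Laurent polynomials. This gives two standard facts.
\begin{enumerate}
\item[(G1)] If $f,f'\neq0$, then $ff'\neq0$ and $\langle\supp ff'\rangle=\langle\supp f\rangle+\langle\supp f'\rangle$. This holds because Newton polytopes add under multiplication.
\item[(G2)] Fix $H\neq0$ and ${\cal A}$. In the factorizations $H=ff'$ with $\supp f\subset{\cal A}$ and $\supp f'\subset-{\cal A}$, there are finitely many possibilities for $f$ up to a scalar. This follows from unique factorization, since only finitely many translates of a given support fit in ${\cal A}$.
\end{enumerate}
We also use the fact that a point of a constructible set of dimension $D$, defined over a subfield, generates an extension of that subfield of transcendence degree at most $D$.

\subsection{Passage to a Limit}\label{sub:limit}

Suppose that one of Theorems \ref{thm:real}--\ref{thm:mask} fails for some $k$ and $m$. For Theorems \ref{thm:real} and \ref{thm:complex}, take every mask to be the all-ones vector. List the non-zero polynomials of $\Z[S_1,\dots,S_m]$ as $P_1,P_2,\dots$. For each $t$, the product $P_1\cdots P_t$ is not a valid choice of $P$. Hence there is a counterexample consisting of a prime $n_t$, frequencies at which $P_1,\dots,P_t$ are non-zero modulo $n_t$, masks, and signals $\bx,\bz$. We may assume $\bx\neq{\bf0}$. The list includes the constants, so $n_t\to\infty$.

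Fix a non-principal ultrafilter on the indices $t$. Let $\F$ be the ultraproduct of the fields $\Z_{n_t}$, and let $K_0\subset K$ be the ultrapowers of $\Q\subset\C$. A finite system of equations and inequations holds in the limit if and only if it holds for a set of $t$ in the ultrafilter. Thus $K$ is algebraically closed, $\F$ has characteristic zero, and the limiting frequencies $s_1,\dots,s_m\in\F$ are algebraically independent over $\Q$.

The maps $u\mapsto\exp(2\pi{\rm i}u/n_t)$ induce a homomorphism $\chi:(\F,+)\to K^\times$. Any $n_t-1$ distinct $n_t$-th roots of unity are linearly independent over $\Q$. Therefore the elements $\chi(u)$, $u\in\F$, are linearly independent over $K_0$. For every finite-dimensional $\Q$-subspace $W\subset\F$, it follows that
\begin{equation}\label{indep}
\trdeg_{K_0}K_0(\chi(W))=\dim W .
\end{equation}
Indeed, the values of $\chi$ on a basis of $W$ are algebraically independent, and each $\chi(w)$ has a positive power that is a Laurent monomial in them.

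The sizes of the supports and the pattern of equalities among the masks are constant on a set in the ultrafilter. The supports of $\bx$ and $\bz$ therefore become sets $\cI,\cJ\subset\F$ of size at most $k$. If $\bz={\bf0}$, we set $\cJ=\{0\}$. The mask entries become non-zero elements of $K_0$. Put
$$E=\langle\cI\rangle+\langle\cJ\rangle,\qquad \Theta_\C=(K^\cI\times K^\cI)\times(K^\cJ\times K^\cJ).$$
Write the points of $\Theta_\C$ as $\theta=(\bx,\bx',\bz,\bz')$, and let $\Theta_\R$ be the subspace where $\bx'=\bx$ and $\bz'=\bz$. With ${\bf d}={\bf d}^{(l)}$, define
\begin{equation}\label{defF}
F_l^\theta=\Big(\sum_{j\in\cI}d_jx_j[j]\Big)\Big(\sum_{j\in\cI}d_jx'_j[-j]\Big)
-\Big(\sum_{j\in\cJ}d_jz_j[j]\Big)\Big(\sum_{j\in\cJ}d_jz'_j[-j]\Big)\in K[E].
\end{equation}
For $F=\sum c_j[j]$ and $s\in\F$, let $F(s)=\sum c_j\chi(js)$.

The counterexamples give the point $\theta=(\bx,\bar\bx,\bz,\bar\bz)\in\Theta_\HH$, at which we abbreviate $F_l=F^\theta_l$. The coefficients of $F_l$ are the differences between the autocorrelations of the two masked signals. Equality of the measurements says that
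\begin{equation}\label{zeros}
F_l(s_l)=0,\qquad l=1,\dots,m .
\end{equation}

\subsection{Two Bounds on the Transcendence Degree}

\textbf{Definition.} Let $U\subset E$ be a $\Q$-subspace. An element $F=\sum c_j[j]\in K[E]$ \emph{splits at $s$ along $U$} if $\sum_{j\in C}c_j\chi(js)=0$ for every coset $C$ of $U$.

Splitting along $E$ means that $F(s)=0$, and splitting along $\{0\}$ means that $F=0$. Codimensions of such subspaces are taken in $E$. We put
$$K_1=K_0(\chi(Es_1)).$$

\begin{lem}\label{lem:lower}
Let $s_1,\dots,s_q\in\F$ be algebraically independent over $\Q$, and let $F_1,\dots,F_q\in K[E]$ be non-zero with $F_l(s_l)=0$. Suppose that no $F_l$ splits at $s_l$ along a subspace of codimension greater than $h$. If a subfield $L\subset K$ contains $K_1$ and the coefficients of all the $F_l$, then
$$\trdeg_{K_1}L\geq q-1-h .$$
\end{lem}

\begin{proof}
We may assume $q\geq2$. Let $\sigma_1=0$, and let $\sigma_2,\dots,\sigma_q$ be positive reals that are linearly independent over $\Q$. Extend $s_1,\dots,s_q$ to a transcendence basis of $\F$. Give $s_l$ the weight $\sigma_l$, and give the other basis elements weight zero. The weighted degree on the resulting rational function field is the negative of a real valuation, so it extends to the algebraic extension $\F$. We obtain $\deg:\F\to\R\cup\{-\infty\}$ with
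$$\deg(uv)=\deg u+\deg v,\qquad \deg(u+v)\leq\max(\deg u,\deg v),\qquad \deg s_l=\sigma_l,$$
and with $\deg=0$ on $\Q^\times$. For a finite-dimensional $\Q$-subspace $V\subset\F$, let $V_{\leq\mu}$ and $V_{<\mu}$ be the subspaces of elements of degree at most $\mu$ and less than $\mu$. The set $\deg V$ of degrees of non-zero elements of $V$ is finite.

\emph{Step 1: Assigning degrees to the frequencies.}
Let $M$ be the set of $\mu\in\deg E$ for which $E_{\leq\mu}$ has codimension at most $h$. These subspaces form a strict chain, so $|M|\leq h+1$.

For $l\geq2$, let $\mu_l$ be the least element of $\deg E$ such that $F_l$ splits at $s_l$ along $E_{\leq\mu_l}$. It exists because $F_l(s_l)=0$, and it lies in $M$ by hypothesis. By minimality, and since $F_l\neq0$, the element $F_l$ does not split at $s_l$ along $E_{<\mu_l}$. Put $\nu_l=\mu_l+\sigma_l$.

Form a graph whose vertices are the real numbers $\mu_l$ and $\nu_l$, with one edge from $\mu_l$ to $\nu_l$ for each $l\geq2$. A cycle, including a pair of parallel edges, would make a signed sum of distinct $\sigma_l$ vanish. So the graph is a forest with $q-1$ edges, and it has at least $q$ vertices. At least $q-1-h$ of them lie outside $M$.

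Each such vertex is some $\nu_l$. It does not lie in $\deg E$, because every element of $\deg E$ above $\mu_l$ belongs to $M$. Since $\deg s_1=0$, we conclude that the $\nu_l$ take at least $q-1-h$ distinct values outside $\deg(Es_1)$.

\emph{Step 2: One algebraic relation for each such value.}
Let $W=Es_1+\dots+Es_q$. For $\nu\in\deg W$, put
$$W^-_\nu=Es_1+W_{<\nu},\qquad W^+_\nu=Es_1+W_{\leq\nu},\qquad L^\pm_\nu=L(\chi(W^\pm_\nu)).$$
As $\nu$ increases, the extensions $L^-_\nu\subset L^+_\nu$ form a tower from $L$ to $L(\chi(W))$. If $w_1,\dots,w_g$ is a basis of $W^+_\nu$ modulo $W^-_\nu$, then $L^+_\nu$ is algebraic over $L^-_\nu(\chi(w_1),\dots,\chi(w_g))$. Hence
\begin{equation}\label{step}
\trdeg_{L^-_\nu}L^+_\nu\leq\dim W^+_\nu-\dim W^-_\nu .
\end{equation}

We claim that (\ref{step}) is strict when $\nu=\nu_l\notin\deg(Es_1)$. Write $\mu=\mu_l$ and $F_l=\sum c_j[j]$. Choose $j_0$ such that the sum of $c_j\chi(js_l)$ over $j_0+E_{<\mu}$ is non-zero. The sum over $j_0+E_{\leq\mu}$ is zero. Dividing it by $\chi(j_0s_l)$ gives
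\begin{equation}\label{relation}
\sum_u b_u\,\chi(us_l)=0,\qquad b_u=\sum_{v\in E_{<\mu}}c_{j_0+u+v}\,\chi(vs_l),
\end{equation}
where $u$ runs over representatives of finitely many classes of $E_{\leq\mu}/E_{<\mu}$, including $u=0$. Every $b_u$ lies in $L^-_\nu$, and $b_0\neq0$.

The elements $us_l$ lie in $W^+_\nu$, and the difference of any two of them has degree exactly $\nu$. No element of $W^-_\nu$ has degree $\nu$, since its summand in $Es_1$ would then have degree $\nu$ as well. Thus the $us_l$ are distinct modulo $W^-_\nu$.

After dividing $w_1,\dots,w_g$ by a common integer, each $us_l$ is an integer combination of them modulo $W^-_\nu$. Equation (\ref{relation}) is then a non-trivial Laurent polynomial relation among $\chi(w_1),\dots,\chi(w_g)$ over $L^-_\nu$. This proves the claim.

Summing (\ref{step}) over $\nu$ and using Step 1, we get
$$\trdeg_LL(\chi(W))\leq\dim W-\dim E-(q-1-h).$$
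On the other hand, (\ref{indep}) gives $\trdeg_{K_1}L(\chi(W))\geq\dim W-\dim E$. Subtracting proves the lemma.
\end{proof}

The next lemma recovers the loss of $h$. A frequency at which (\ref{defF}) splits in codimension $h$ imposes at least $h+1$ conditions on the amplitudes.

\begin{lem}\label{lem:upper}
Let $U\subset E$ have codimension $h$, and let ${\cal V}$ be the set of $\theta\in\Theta_\HH$ for which $F_1^\theta$ splits at $s_1$ along $U$. Then ${\cal V}$ is an algebraic set defined over $K_1$, of codimension at least $h+1$ in $\Theta_\HH$.
\end{lem}

\begin{proof}
The equations in the definition of splitting are polynomials in $\theta$ with coefficients in $K_1$. They say that $F^\theta_1$ is in the kernel of the ring homomorphism
$$K[\F]\to K[\F/U],\qquad [j]\mapsto\chi(js_1)\,[j+U].$$
Let $f,f',g,g'$ be the images of the four factors in (\ref{defF}). Then ${\cal V}$ is given by $ff'=gg'$.

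Let ${\cal A},{\cal B}$ be the images of $\cI,\cJ$ in $\F/U$, with sizes $a,b$. We have
$$h=\dim(\langle{\cal A}\rangle+\langle{\cal B}\rangle)\leq a+b-2 .$$
Each of the linear maps $\bx\mapsto f$ and $\bx'\mapsto f'$ has rank $a$, and each of $\bz\mapsto g$ and $\bz'\mapsto g'$ has rank $b$. For both choices of $\HH$, the space $\Theta_\HH$ is the product of a vector space of pairs $(\bx,\bx')$ and a vector space of pairs $(\bz,\bz')$.

Where $ff'=gg'=0$, one of $f,f'$ and one of $g,g'$ vanish. This part of ${\cal V}$ lies in a finite union of subspaces of codimension $a+b>h+1$.

Divide the rest of ${\cal V}$ into finitely many pieces according to ${\cal B}_0=\supp g$. Consider a non-empty piece, and let $b_0=|{\cal B}\setminus{\cal B}_0|$. By (G1),
$$\langle{\cal B}_0\rangle\subset\langle\supp gg'\rangle=\langle\supp ff'\rangle\subset\langle{\cal A}\rangle .$$
Adding the $b_0$ missing points raises the dimension by at most $b_0$, so $h\leq a-1+b_0$.

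On this piece, $(\bz,\bz')$ lies in a subspace of codimension $b_0$. Fix $(\bz,\bz')$ with $gg'\neq0$. By (G2), $f$ lies on one of finitely many lines through the origin. Hence $(\bx,\bx')$ lies in one of finitely many subspaces of codimension $a-1$. On each of these subspaces the equation $ff'=gg'$ fails at the origin, so it lowers the dimension by at least one more. The piece therefore has codimension at least $b_0+a\geq h+1$.
\end{proof}

\subsection{Proof for the Real Case}\label{sub:real}

Suppose that Theorem \ref{thm:real} fails, and pass to the limit of Section \ref{sub:limit}. All the $F_l$ are equal. They are non-zero, because the two signals in each counterexample have different Fourier magnitudes, and hence different cyclic autocorrelations.

Let $h$ be the largest codimension of a subspace $U$ along which some $F_l$ splits at $s_l$. It is well defined by (\ref{zeros}). Renumber the rows so that it is attained at $l=1$. By Lemma \ref{lem:upper}, $\theta$ lies in an algebraic set ${\cal V}\subset\Theta_\R$ over $K_1$ with $\dim{\cal V}\leq2k-h-1$.

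Scaling $\theta$ multiplies the $F_l$ by a non-zero constant and preserves ${\cal V}$. Scale so that one entry of $\bx$ equals $1$. Since ${\cal V}$ is a cone, its slice where that entry equals $1$ has dimension at most $2k-h-2$. Applying Lemma \ref{lem:lower} with $L=K_1(\theta)$ gives
$$m-1-h\leq\trdeg_{K_1}K_1(\theta)\leq2k-h-2 .$$
Thus $m\leq2k-1$, a contradiction. This proves Theorem \ref{thm:real}.

\subsection{Proof for the Complex Case}\label{sub:complex}

Suppose that Theorem \ref{thm:complex} or Theorem \ref{thm:mask} fails, and pass to the limit. The group $(K^\times)^3$ acts on $\Theta_\C$ by
$$(\bx,\bx',\bz,\bz')\mapsto(\alpha\bx,\ \beta\bx',\ \gamma\bz,\ \alpha\beta\gamma^{-1}\bz').$$
This multiplies every $F^\theta_l$ by $\alpha\beta$. It does the same to the matrix ${\bf X}=\bx\bx'^T-\bz\bz'^T$, which we index by $\cI\cup\cJ$.

If $\bz={\bf0}$, first replace $(\bz,\bz')=(0,0)$ by $(1,0)$, which changes neither the $F_l$ nor ${\bf X}$. Now use the action to make one entry of each of $\bx,\bx',\bz$ equal to $1$. For an invariant constructible set, the product of $(K^\times)^3$ with the slice defined by these three equations injects into the set. So passing to the slice lowers the dimension by at least three.

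\subsubsection{One autocorrelation agrees}
We claim that some $F_l$ is zero. Otherwise choose $h$, $U$ and the first row as in Section \ref{sub:real}. The set ${\cal V}$ of Lemma \ref{lem:upper} is invariant and has dimension at most $4k-h-1$. Lemma \ref{lem:lower} then gives
$$m-1-h\leq\trdeg_{K_1}K_1(\theta)\leq4k-h-4 .$$
Thus $m\leq4k-3$, which is false, and the claim follows.

For counterexamples to Theorem \ref{thm:complex}, all the $F_l$ are non-zero, as in Section \ref{sub:real}. This proves Theorem \ref{thm:complex}. We continue with Theorem \ref{thm:mask}.

\subsubsection{A second autocorrelation agrees}
Let $F_l=0$. There are $q\geq3k-2$ rows $l'$ whose mask differs from ${\bf d}^{(l)}$. Suppose that $F_{l'}\neq0$ for all of them, and define $h$ as before using only these rows.

For row $l$, the two products in (\ref{defF}) are equal, and they are non-zero because $\bx,\bx'\neq{\bf0}$. In particular, $\cJ$ is the support of both $\bz$ and $\bz'$. By (G1) we get $\langle\cI\rangle=\langle\cJ\rangle$, so $\dim E\leq k-1$. A non-zero element does not split along $\{0\}$, and hence $h\leq k-2$.

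Consider the set of all points of $\Theta_\C$ at which the two products for row $l$ are equal and non-zero. It is constructible over $K_0$ and invariant. By (G2), its fiber over each $(\bz,\bz')$ has dimension at most one, so the set has dimension at most $2k+1$. Our normalized point therefore satisfies $\trdeg_{K_0}K_0(\theta)\leq2k-2$, and the same bound holds over any larger base field. Lemma \ref{lem:lower}, applied to the $q$ rows, gives
$$q-1-h\leq2k-2 .$$
Thus $q\leq3k-3$, a contradiction. Hence $F_l=F_{l'}=0$ for two rows with separated masks ${\bf d}$ and ${\bf d}'$.

\subsubsection{Two autocorrelations determine the signal}
We use the extreme-diagonal argument familiar from low-rank recovery \cite{FS,HMW}. Put $r_j=d'_j/d_j$. The coefficients of $[\delta]$ in $F_l$ and $F_{l'}$ give
\begin{equation}\label{diag}
\sum_{i-j=\delta}d_id_jX_{ij}=0,\qquad \sum_{i-j=\delta}r_ir_j\,d_id_jX_{ij}=0 .
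\end{equation}
Choose a translation-invariant total order on the torsion-free group $(\F,+)$. Suppose ${\bf X}\neq{\bf0}$, and let $\delta$ be the largest difference $i-j$ with $X_{ij}\neq0$. Let $i_1<\dots<i_u$ be the indices with $X_{i,i-\delta}\neq0$.

The submatrix with rows $i_1,\dots,i_u$ and columns $i_1-\delta,\dots,i_u-\delta$ is triangular with non-zero diagonal. Since ${\bf X}$ has rank at most two, $u\leq2$. The first equation in (\ref{diag}) excludes $u=1$. If $u=2$, the pairs $\{i_1,i_1-\delta\}$ and $\{i_2,i_2-\delta\}$ are different, so $r_{i_1}r_{i_1-\delta}\neq r_{i_2}r_{i_2-\delta}$. Then (\ref{diag}) forces both entries to vanish, which is impossible.

Thus ${\bf X}={\bf0}$. It follows that $\bx\bx^*=\bz\bz^*$ in some of the supposed counterexamples, so their two signals agree up to global phase. This contradiction proves Theorem \ref{thm:mask}.

\subsection{Proof of Necessity}

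\subsubsection{Proof of Theorem \ref{thm:converse}(a)}
We construct an ambiguity that survives perturbation of the matrix, and then find it among the columns of the DFT.

Let ${\bf u},{\bf v}\in\C^k$ be permutations of $({\rm i},-{\rm i},1,\dots,1)$. The function $|{\bf u}^T\xi|^2-|{\bf v}^T\eta|^2$ on $\HH^k\times\HH^k$ vanishes at $\xi=\eta={\bf1}$. Its differential there is
$$2(k-2)\,{\rm Re}({\bf u}^T\dot\xi-{\bf v}^T\dot\eta).$$
On the common kernel of all these differentials, ${\rm Re}({\bf u}^T\dot\xi)$ does not depend on ${\bf u}$. Exchanging ${\rm i}$ and $-{\rm i}$ shows that the entries of $\dot\xi$ have equal imaginary parts. Then ${\rm Re}(\dot\xi_a+\dot\xi_b)$ is the same for all $a\neq b$, so the real parts are also equal, because $k\geq3$. The same argument applies to $\dot\eta$.

The common kernel is therefore $\{(\alpha{\bf1},\beta{\bf1}):\alpha,\beta\in\HH,\ {\rm Re}\,\alpha={\rm Re}\,\beta\}$. Its real codimension is $2k-1$ for $\HH=\R$ and $4k-3$ for $\HH=\C$. So we can select $m$ rows $({\bf u}^T,{\bf v}^T)$ with independent differentials.

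The $2k$ columns of the resulting matrix lie in the torus ${\mathbb T}^m$. By the implicit function theorem, they have open neighborhoods $O_1,\dots,O_{2k}\subset{\mathbb T}^m$ with the following property. Whenever the $i$-th column of $[{\bf B},{\bf B}']$ lies in $O_i$ for every $i$, there are $\xi,\eta\in\HH^k$ with no zero entries such that $|{\bf B}\xi|=|{\bf B}'\eta|$.

Choose $c>0$ and real trigonometric polynomials $T_i\leq1_{O_i}$ on ${\mathbb T}^m$, each with mean at least $c$. Let $C$ bound their degrees. Suppose that
\begin{equation}\label{norel}
\textstyle\sum_lc_ls_l\not\equiv0\pmod n\quad\textrm{for all integers $c_l$ with }0<\max_l|c_l|\leq C .
\end{equation}
Then the average of $T_i$ over the $n$ columns of ${\bf A}$ equals its mean. Hence at least $cn$ columns lie in $O_i$, and at least $(cn)^{2k}$ tuples $(j_1,\dots,j_{2k})$ have column $j_i$ in $O_i$ for every $i$.

For odd $n$, only $O_k(n^{2k-1})$ tuples have a repeated entry or satisfy $j_1-j_2=j_a-j_b$ for some $(a,b)\neq(1,2)$. So there is $n_0$ such that for $n>n_0$ one of our tuples does neither. Let $\bx$ carry $\xi$ on $j_1,\dots,j_k$, and let $\bz$ carry $\eta$ on $j_{k+1},\dots,j_{2k}$. Then $|{\bf Ax}|=|{\bf Az}|$. At lag $j_1-j_2$, the autocorrelation of $\bx$ is $\xi_1\bar\xi_2\neq0$ and that of $\bz$ is zero. Thus $|\hat\bx|\neq|\hat\bz|$. We may take $P$ to be $n_0!$ times the product of the linear forms in (\ref{norel}).

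\subsubsection{Proof of Theorem \ref{thm:converse}(b)}
We use Chebotar\"ev's theorem: every square submatrix of the DFT matrix of prime order is invertible \cite{Tao}. We may assume that the frequencies are distinct. Let $j_i=2^i$ for $1\leq i\leq2k$. The differences $j_a-j_b$ with $a\neq b$ are non-zero and distinct modulo $n$. Define $\bx,\bz$ from $\xi,\eta\in\C^k$ as above.

The map $(\xi,\eta)\mapsto|{\bf Ax}|^2-|{\bf Az}|^2\in\R^m$ vanishes at $\xi=\eta=(1,0,\dots,0)$. The complexified image of its differential there is spanned by the columns of ${\bf A}$ with the $4k-3$ distinct indices
$$0,\qquad\pm(j_i-j_1),\qquad\pm(j_{k+i}-j_{k+1}),\qquad 2\leq i\leq k .$$
By Chebotar\"ev's theorem the differential is onto. The zero set is thus locally a manifold of dimension $4k-m\geq4$. Near this point, equal autocorrelations force $\xi_i=\eta_i=0$ for $i\geq2$ and $|\xi_1|=|\eta_1|$, which describes a set of dimension three. So the zero set contains a pair with $|\hat\bx|\neq|\hat\bz|$.

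\subsection{Proof of the Explicit Bound}

The zero-pattern of a list of polynomials at a point records which of them vanish there. A list of $N$ polynomials of degree at most $d$ in $D$ variables has at most $\binom{Nd+D}{D}$ zero-patterns \cite{RBG}.

Fix $\cI,\cJ\subset\Z_n$ of size $k$. Treat the entries of $\bx,\bar\bx,\bz,\bar\bz$ on these sets as $4k$ independent variables. The $n$ expressions $|\hat\bx(s)|^2-|\hat\bz(s)|^2$ become quadratic polynomials, which have at most $\binom{2n+4k}{4k}$ zero-patterns.

For fixed values of the variables, the expression is a combination of at most $2k(k-1)+1$ characters of $s$. By Chebotar\"ev's theorem, it either vanishes identically or has fewer than $2k^2$ zeros. If the frequencies are not $k$-determining, they all lie in a zero set of the second kind for some $\cI,\cJ$. This has probability at most
$$\binom nk^2\binom{2n+4k}{4k}\Big(\frac{2k^2}n\Big)^m\leq\Big(\frac{{\rm e}n}k\Big)^{6k}\Big(\frac{2k^2}n\Big)^m .$$
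If $n\geq11k^3$, then $(2k^2/n)^2\leq k/({\rm e}n)$, which gives the last assertion of Theorem \ref{thm:effective}.

\section{Discussion and Conclusion}\label{sec:conc}

For large prime lengths, the generic measurement counts of \cite{AT,WX} are attained by the DFT itself. Generic sets of $2k$ frequencies for real signals, or $4k-2$ for complex signals, carry all the information in the Fourier magnitude of every $k$-sparse signal. For $k\geq3$, smaller generic sets do not. With four masks, the same $4k-2$ samples determine the signal up to global phase.

The results concern uniqueness from exact data, and give neither an efficient algorithm nor stability under noise. The polynomial $P$ in Theorems \ref{thm:real}--\ref{thm:mask} comes from a compactness argument, so we have no explicit bound on the length at which the sharp counts take effect. Theorem \ref{thm:effective} gives a linear count once $n\geq11k^3$.

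Some restriction on $n$ is unavoidable. If $k$ divides $n$, the transform of a comb with $k$ teeth is supported on a fraction $1/k$ of the frequencies. Then $O(k)$ random frequencies fail to distinguish the comb from zero with probability bounded away from zero.

Three questions remain. The first is whether the sharp counts already hold for $n$ polynomial in $k$. The second is whether specially chosen frequencies can reach $4k-3$, the one smaller value that Theorem \ref{thm:converse} leaves open. The third is whether two masks suffice in Theorem \ref{thm:mask} with $4k-2$ samples in total, where the present proof needs $6k-4$.

\end{document}
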